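\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\mirm}[1]{MiRM$(#1)$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Counting Modes with Microstates: Sharp Bounds on the Ability Posterior from the Giant Item to the Three-Parameter Logistic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Microstate Response Model of Lee and Jo, a test is one giant item, and the number of latent states behind a response pattern is the product of the numbers behind its answers. We ask whether this product can be seen in the ability posterior. For a unidimensional, locally independent test with a normal, logistic, or flat prior, the product bounds the number of posterior modes. Under the standard normal prior, the bound is attained by tests whose items are all monotone. In the three-parameter logistic model, $r$ correct answers thus allow at most $2^r$ posterior modes and $2^r-1$ likelihood modes, however long the test is. Both numbers are attained for any guessing parameters in $(0,1)$, when discriminations and difficulties are unrestricted. We then take depth into account. For guessing parameters in $(0,1/2]$ and every $L\geq1$, the largest possible number of dips of the log posterior deeper than $e^{-L}$ is $L\log(1+2^r/L)$, up to absolute constant factors. With two ability dimensions, a single correct answer already allows arbitrarily many local maxima.
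\end{abstract}

\section{Introduction}\label{sec:intro}
Once the items of a test are calibrated, item response theory (IRT) scores a respondent from one curve: the likelihood of the response pattern, or its product with a prior. Under the 2-parameter logistic (2PL) model the likelihood is log-concave. Under the 3-parameter logistic (3PL) model of \citet{birnbaum} it need not be. \citet{samejima} showed that the 3PL likelihood equation can have several solutions, \citet{yen} found multiple maxima among real examinees, and \citet{bradlow} discussed the related occurrence of negative observed information.

These studies leave open how many maxima there can be. The derivative of a 3PL log-likelihood is a linear combination of sigmoids, so general zero bounds for Pfaffian functions apply \citep{khovanskii}, as do the sharper bounds of \citet{lezeau} for rational slopes. Such bounds grow with the length of the test. We know of no sharp count, and of no bound that is independent of the length.

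The Microstate Response Model (MiRM) of \citet{leejo} suggests counting something else. It splits each response category into latent reasons, called microstates. Lee and Jo showed that an item characteristic curve (ICC) cannot dip unless its correct response has at least two microstates. They also showed that a whole test is a single \emph{giant} MiRM item, whose microstates are tuples of item microstates. A 3PL item has two states for a correct answer and one for a wrong answer, so a pattern with $r$ correct answers has $2^r$ states. These states are strongly constrained, since their slopes and offsets are all built from the parameters of $r$ items. \emph{Is the product only a by-product of expanding brackets, or can the posterior really have as many modes as the pattern has microstates?}

We show that it can, and that it cannot have more. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
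\item In a unidimensional, locally independent test with a standard normal prior, the largest possible number of posterior modes is exactly the product of the state counts (Theorem~\ref{thm:product}). For the 3PL it is $2^r$, whichever guessing parameters in $(0,1)$ are prescribed (Theorem~\ref{thm:3pl}).
\item For the 3PL with guessing parameters in $(0,1/2]$, we determine the largest number of dips deeper than $\Delta$, up to absolute constants, simultaneously for all $r\geq1$ and $0<\Delta\leq1/e$ (Theorem~\ref{thm:depth}). It passes from linear to exponential in $r$ as $\Delta$ decreases.
\item No bound in terms of $r$ holds with two ability dimensions (Theorem~\ref{thm:2d}).
\end{enumerate}
All the maxima are taken over unrestricted slopes and locations of the items.

Our starting point, Lemma~\ref{lem:dips}, is an instance of variation diminution \citep{karlin}, and we claim no novelty for its principle. The closest statements we know concern unimodal ratios of Dirichlet series \citep{karp} and multimodal quotients of transformed sequences \citep{derbazi}. The main work lies in showing that products of items reach the resulting bound, and in the two sides of the depth law.

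Sections~\ref{sec:item} and \ref{sec:test} treat items and tests. Section~\ref{sec:rel} turns to the 3PL and its multidimensional version, and Section~\ref{sec:disc} discusses implications and limitations. All but the shortest proofs are in Appendix~\ref{app}.

\section{The Item Model}\label{sec:item}
In MiRM, category $k$ of an item has $M_k$ microstates and is selected with probability
\begin{align}
P_k(\theta)=\frac{Z_k(\theta)}{Z(\theta)},\qquad Z_k(\theta)=\sum_{m=1}^{M_k}e^{-\alpha_{k,m}\theta+\delta_{k,m}},\qquad Z=\sum_kZ_k .
\end{align}
A dichotomous item with $c$ correct and $d$ distractor microstates is written \mirm{c,d}, and its ICC is $P_C=Z_C/(Z_C+Z_D)$. Item parameters are fixed and $\theta$ ranges over $\mathbb R$.

A \emph{positive exponential sum with $N$ terms} is a function $F(\theta)=\sum_{i=1}^Nw_ie^{\lambda_i\theta}$ with $w_i>0$ and $\lambda_1<\cdots<\lambda_N$. Its \emph{width} is $\lambda_N-\lambda_1$. More generally, a \emph{partition function} is $G(\theta)=\int e^{\lambda\theta}\mu(d\lambda)$, where $\mu$ is a nonzero positive measure and the integral is finite for every real $\theta$. A product of partition functions is again one, by convolution of the measures.

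\subsection{Modes, Dips, and Depth}
A \emph{mode}, or peak, is a strict local maximum. For $\Delta\geq0$, a \emph{$\Delta$-dip} of a function $f$ is an interval $[u,v]$ containing a point $w$ such that
\begin{align}
f(w)+\Delta<\min\{f(u),f(v)\}.
\end{align}
Let $\nu_\Delta(f;I)$ be the largest number of $\Delta$-dips in the interval $I$ with disjoint interiors, and write $\nu_\Delta(f)$ when $I=\mathbb R$. If $f$ is real analytic, then $\nu_0(f)$ is its number of strict local minima, which we simply call dips, and $f$ has at most $\nu_0(f)+1$ modes. Equality holds if $f\to-\infty$ at both ends.

\subsection{How Often a Response Curve Can Turn}

\begin{lemma}[dips are limited by the numerator]\label{lem:dips}
Let $F$ be a positive exponential sum with $N$ terms and let $G$ be a partition function. Then $F/G$ has at most $N-1$ dips. If the measure of $G$ is carried by $[\lambda_1,\infty)$, then $F/G$ also has at most $N-1$ modes.
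\end{lemma}

\begin{corollary}[peaks and dips of an item]\label{cor:item}
The ICC of a \mirm{c,d} item has at most $c-1$ dips and at most $d-1$ peaks.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:dips} to $P_C=Z_C/Z$ and to $1-P_C=Z_D/Z$.
\end{proof}

The cases $c=1$ and $d=1$ are the two necessary conditions for nonmonotonicity in \citet{leejo}. Each further dip requires a further way of being correct, however many ways of being wrong the item has.

\section{The Test Model}\label{sec:test}
Consider $J$ locally independent MiRM items and a response pattern $\mathbf k=(k_1,\ldots,k_J)$. Up to an additive constant, the log posterior under a positive prior density $\pi$ is
\begin{align}\label{eq:post}
f_{\mathbf k}(\theta)=\log\frac{\prod_jZ_{j,k_j}(\theta)}{\pi(\theta)^{-1}\prod_jZ_j(\theta)} .
\end{align}
We call $\pi$ \emph{admissible} if $1/\pi$ is a partition function. The flat prior $\pi\equiv1$, for which Eq.~\ref{eq:post} is the log-likelihood, is admissible. So is every normal prior, because $e^{\theta^2/2}$ is the moment-generating function of a normal distribution. So is every logistic prior, because the reciprocal of the standard logistic density is $e^{-\theta}+2+e^{\theta}$. In microstate terms, an admissible prior acts as one more item that was answered through a single state.

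\begin{theorem}[product rule for modes]\label{thm:product}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under an admissible prior, the posterior of a pattern $\mathbf k$ has at most $\prod_jM_{j,k_j}$ modes.
\item For any integers $M_1,\ldots,M_r\geq2$, there is a test consisting of items \mirm{M_j,1}, $j=1,\ldots,r$, and finitely many 2PL items, with the following properties. Every ICC is strictly increasing, and the pattern that is correct exactly on the first $r$ items has $M_1\cdots M_r$ posterior modes under the standard normal prior.
\end{enumerate}
\end{theorem}

Part (a) is Lemma~\ref{lem:dips} applied to Eq.~\ref{eq:post}. Part (b) says that the constraints among the states of the giant item cost nothing: a product of small items can have as many modes as an unconstrained category with the same number of states. The tests in (b) have increasing ICCs, so they satisfy the perfect-response monotonicity of \citet{leejo}. Neither that condition nor itemwise monotonicity can therefore lower the bound.

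\section{Relations to Existing Models}\label{sec:rel}

\subsection{The Three-Parameter Logistic Model}
A 3PL item has discrimination $a_j>0$, difficulty $b_j\in\mathbb R$, and guessing parameter $g_j\in(0,1)$. With $y_j=e^{a_j(\theta-b_j)}$,
\begin{align}\label{eq:3pl}
P_{jC}=\frac{g_j+y_j}{1+y_j},\qquad P_{jD}=\frac{1-g_j}{1+y_j}.
\end{align}
A wrong answer thus has the same effect as a wrong answer to a 2PL item, and its guessing parameter contributes only a constant factor.

\begin{theorem}[modes under the 3PL]\label{thm:3pl}
Let $r\geq1$.
\begin{enumerate}[label=(\alph*)]
\item In a 3PL test of any length, a pattern with $r$ correct answers has at most $2^r-1$ likelihood modes, and at most $2^r$ posterior modes under any admissible prior.
\item For a pattern with $r$ correct and $2^r-1$ wrong answers, and for any prescribed guessing parameters in $(0,1)$, there are discriminations and difficulties for which the likelihood has exactly $2^r-1$ modes and the posterior under the standard normal prior has exactly $2^r$.
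\end{enumerate}
\end{theorem}

In (a), $2^r$ may be replaced by the number of distinct subset sums of the discriminations of the correctly answered items, which is $r+1$ when they are equal. The construction for (b) accordingly uses discriminations proportional to $1,2,4,\ldots$. Its idea comes from Euler's identity
\begin{align}\label{eq:euler}
\log\prod_{i=0}^{r-1}\bigl(1+x^{2^i}\bigr)=\log\frac{1-x^{2^r}}{1-x}=\sum_{k=1}^{2^r-1}\frac{x^k}{k}+O\bigl(x^{2^r}\bigr),\qquad x=e^\theta .
\end{align}
At low ability, $r$ correct answers supply $2^r-1$ separate positive terms of evidence. Each term can be cancelled by one wrong answer, and a small change in the wrongly answered items then makes the curve oscillate. Appendix~\ref{app:exact} shows that the required positivity survives for arbitrary guessing parameters.

\subsection{The Depth of the Dips}
Oscillations produced by cancellation may be very shallow. A $\Delta$-dip of the log posterior is a place where the density falls by a factor greater than $e^\Delta$ and then recovers by such a factor. We now count only those.

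Fix an admissible prior and $r$ guessing parameters. Let $\nu^\star(r,\Delta)$ be the maximum of $\nu_\Delta(f_{\mathbf k})$ over all finite 3PL tests and all patterns with exactly $r$ correct answers, where the correctly answered items have these guessing parameters.

\begin{theorem}[depth law]\label{thm:depth}
Let the prior be admissible and let the fixed guessing parameters lie in $(0,1/2]$. For every $r\geq1$ and $0<\Delta\leq1/e$, with $L=\log(1/\Delta)$,
\begin{align}
2^{-14}\,L\log\Bigl(1+\frac{2^r}{L}\Bigr)\;\leq\;\nu^\star(r,\Delta)\;\leq\;500\,L\log\Bigl(1+\frac{2^r}{L}\Bigr).
\end{align}
The upper bound holds for all guessing parameters in $(0,1)$.
\end{theorem}

The law has two regimes. For $L\leq2^{r/2}$, the count is of order $r\log(1/\Delta)$, so correct answers contribute additively. For $L\geq2^r$, it is of order $2^r$, so they contribute multiplicatively. Moreover, a fixed positive fraction of the $2^r-1$ possible dips can exceed depth $\Delta$ for large $r$ only if $\log(1/\Delta)$ is at least a constant multiple of $2^r$. The product rule is exact, but it takes doubly exponential precision to see it.

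\subsection{The Multidimensional Model}
The compensatory two-dimensional 3PL model is Eq.~\ref{eq:3pl} with $y_j=\exp(\mathbf a_j^{\mathsf T}\boldsymbol\theta+\delta_j)$ and $\boldsymbol\theta\in\mathbb R^2$. A pattern with one correct answer still has only two microstates.

\begin{theorem}[no bound in two dimensions]\label{thm:2d}
For every $n\geq1$ and $g\in(0,1)$, there is a two-dimensional 3PL test, with positive discriminations and common guessing parameter $g$, in which a pattern with one correct and $n+1$ wrong answers has at least $n$ local maxima of the posterior under the standard bivariate normal prior.
\end{theorem}

Wrong answers to sharp items confine the respondent to a convex polygon. One correct answer bends the level curves of the posterior enough to make $n$ corners of that polygon local maxima.

\section{Discussion}\label{sec:disc}

\subsection{On Microstates}
\citet{leejo} introduced the giant item in order to treat items and tests with one algebra. Theorem~\ref{thm:product} gives its state count a meaning that does not rely on any cognitive reading: it is the worst-case number of locally best ability estimates. The count also explains an asymmetry of the 3PL. A correct answer has two explanations and can double the worst-case number of modes, whereas a wrong answer has one and leaves the bound unchanged. Theorem~\ref{thm:2d} shows that this depends on ability being one-dimensional.

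\subsection{Implications for Practice}
The upper bounds hold for all item parameters, so they are unaffected by calibration error. They are most informative for low scorers. A respondent with one correct answer has at most one local maximum of the 3PL likelihood, and a respondent with two has at most three, whatever the length of the test. At the item level, Corollary~\ref{cor:item} gives lower bounds on $(c,d)$ that hold for every MiRM representation of an ICC and under every increasing reparametrization of ability.

\subsection{Limitations}
Our results describe worst cases and say nothing about how often multiple modes occur in data. The extremal 3PL tests have discriminations that differ by a factor of at least $2^{r-1}$, and these are scaled up further to overcome the prior. We have not determined the maximum for discriminations in a bounded range, or as a function of the total length $J$ alone. The depth law is proved only for the 3PL, and its constants are not optimized.

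\appendix
\section{Proofs}\label{app}
We use two classical zero counts \citep[Part V, Chapter 1]{polya}. By Descartes' rule, a nonzero real exponential sum has no more real zeros, counted with multiplicity, than there are sign changes in its coefficients ordered by exponent. Also, a nonzero sum $\sum_ip_i(\theta)e^{\lambda_i\theta}$ with real polynomials $p_i$ has fewer than $\sum_i(1+\deg p_i)$ real zeros.

We also use four elementary properties of dips.
\begin{enumerate}[label=(D\arabic*)]
\item Cutting an interval at $k$ points destroys at most $k$ members of a family of dips with disjoint interiors.
\item If the oscillation of $f-\tilde f$ on a $\Delta$-dip of $f$ is at most $\Delta$, then that interval is a $0$-dip of $\tilde f$.
\item If $f_n\to f$ pointwise up to additive constants, then any finite family of $\Delta$-dips of $f$ is a family of $\Delta$-dips of $f_n$ for large $n$.
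\item If a log-likelihood $\ell$ has $\nu_\Delta(\ell)\geq m$, then so does the log posterior under a given admissible prior, once all slopes are multiplied by a large $\kappa$.
\end{enumerate}
The first three follow from the definition. For (D4), in the variable $\theta'=\kappa\theta$ the new log posterior is $\ell(\theta')+\log\pi(\theta'/\kappa)$, and (D3) applies. This rescaling changes neither the guessing parameters nor the number of likelihood modes.

\subsection{The Bound on Dips}

\begin{proof}[Proof of Lemma~\ref{lem:dips}]
The idea is to remove the terms of $F$ one at a time, as in the l'Hospital rules of \citet{pinelis}. Say that a function \emph{alternates on $n$ points} if there are $n$ increasing arguments at which its values are nonzero, alternate in sign, and end with a negative value. By the mean value theorem, if a differentiable function alternates on $n\geq2$ points, then its derivative alternates on $n-1$ points.

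\emph{Step 1.} Let $F_k$ and $G_k$ result from applying $\prod_{i\leq k}(\partial_\theta-\lambda_i)$ to $F$ and $G$. The $\lambda_i$ increase, so $F_k>0$ for $0\leq k\leq N-1$. Put $R_k=G_k/F_k$. For $1\leq k\leq N-1$, the function $U=e^{-\lambda_k\theta}F_{k-1}$ and its derivative $U'=e^{-\lambda_k\theta}F_k$ are positive, and $R_k=(UR_{k-1})'/U'$. Hence
\begin{align}
\Bigl(\frac{U^2}{U'}R_{k-1}'\Bigr)'=(UR_k-UR_{k-1})'=UR_k'.
\end{align}
Also $R_{N-1}'=G_N/F_{N-1}$, because $F_{N-1}$ is a multiple of $e^{\lambda_N\theta}$. Consequently, if $R_0'$ alternates on $n\geq N$ points, then
\begin{align}
G_N(\theta)=\int\prod_{i=1}^N(\lambda-\lambda_i)\,e^{\lambda\theta}\mu(d\lambda)
\end{align}
alternates on $n-N+1$ points.

\emph{Step 2.} Let $p$ be a monic polynomial of degree $n\geq0$ with distinct real roots, and let $\tilde\mu$ be a nonnegative measure with finite exponential moments. We claim that $h(\theta)=\int p(\lambda)e^{\lambda\theta}\tilde\mu(d\lambda)$ cannot alternate on $n+1$ points $\theta_0<\cdots<\theta_n$. Choose a nonzero $\varphi(\lambda)=\sum_{i=0}^n\gamma_ie^{\theta_i\lambda}$ that vanishes at the roots of $p$. By Descartes' rule, the $\gamma_i$ are nonzero and alternate in sign, and these roots are the only zeros of $\varphi$ and are simple. Normalizing $\gamma_n>0$ gives $\varphi p\geq0$. Thus $\sum_i\gamma_ih(\theta_i)=\int\varphi p\,d\tilde\mu\geq0$, whereas alternation would make every term of the sum negative.

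\emph{Step 3.} If $F/G$ had $N$ dips, then $R_0'=(G/F)'$ would alternate on $2N$ points. By Step 1, $G_N$ would alternate on $N+1$ points, contrary to Step 2. If $F/G$ has $N$ modes, then $R_0'$ alternates on $2N-1$ points, and $G_N$ on $N$ points. When $\mu$ is carried by $[\lambda_1,\infty)$, this contradicts Step 2 with $p=\prod_{i\geq2}(\lambda-\lambda_i)$ and $\tilde\mu=(\lambda-\lambda_1)\mu$.
\end{proof}

\subsection{Exact Mode Counts}\label{app:exact}
Let $H(x)=\sum_{n\geq1}h_nx^n$ be real analytic at $0$, and let $B\geq1$ and $N\geq2$ be integers. There are unique real $t_1,\ldots,t_{N-1}$ such that
\begin{align}\label{eq:expand}
H(x)=B\sum_{k=1}^{N-1}\log(1+t_kx^k)+O(x^N).
\end{align}
This is a truncated power product expansion \citep{gingold}. Comparing coefficients determines the $t_n$ recursively from
\begin{align}\label{eq:rec}
nh_n=B\sum_{k\mid n}(-1)^{n/k-1}k\,t_k^{n/k}.
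\end{align}

\begin{lemma}[from cancellation to oscillation]\label{lem:unfold}
If all $t_k$ in Eq.~\ref{eq:expand} are positive, there are $a_k>0$ and $b_k\in\mathbb R$ such that
\[
H(e^\theta)-B\sum_{k=1}^{N-1}\log\bigl(1+e^{a_k(\theta-b_k)}\bigr)
\]
has at least $N-1$ dips.
\end{lemma}

\begin{proof}
A nonzero combination of the $2N-1$ functions $1$, $e^{k\theta}$, $\theta e^{k\theta}$ ($1\leq k<N$) has at most $2N-2$ zeros. These functions therefore interpolate arbitrary values at $2N-1$ points. Choose $Y(\theta)=\sum_{k=1}^{N-1}(u_k+v_k\theta)e^{k\theta}$ so that $Y(i)-(-1)^i$ is the same for $i=0,\ldots,2N-2$. Then $Y$ has at least $N-1$ dips.

For small $\varepsilon>0$, put $\eta=\varepsilon^{N-1/2}$ and
\begin{align}
\xi_k(\theta)=\frac{\eta(u_k+v_k\theta)}{Bt_k\varepsilon^k},\qquad
f_\varepsilon(\theta)=H(\varepsilon e^\theta)-B\sum_{k=1}^{N-1}\log\bigl(1+t_k\varepsilon^ke^{k\theta-\xi_k(\theta)}\bigr).
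\end{align}
For fixed $\theta$ we have $\xi_k=O(\varepsilon^{1/2})$, since $k\leq N-1$. Without the $\xi_k$, the function $f_\varepsilon$ would be $O(\varepsilon^N)$ by Eq.~\ref{eq:expand}. By the mean value theorem, inserting $\xi_k$ adds
\[
Bt_k\varepsilon^ke^{k\theta}\xi_k\,\bigl(1+O(\varepsilon^{1/2})\bigr)=\eta(u_k+v_k\theta)e^{k\theta}+O(\varepsilon^N).
\]
Thus $f_\varepsilon/\eta\to Y$ pointwise, and $f_\varepsilon$ has at least $N-1$ dips for small $\varepsilon$ by (D3). Each $k\theta-\xi_k(\theta)$ is affine with slope $k+O(\varepsilon^{1/2})>0$. Replacing $\theta$ by $\theta-\log\varepsilon$ gives the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
\emph{(a)} The numerator in Eq.~\ref{eq:post} has at most $\prod_jM_{j,k_j}$ terms, and the denominator is a partition function. Apply Lemma~\ref{lem:dips}.

\emph{(b)} Let $N=M_1\cdots M_r$ and $x=e^\theta$. For $j\leq r$, take
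\begin{align}
Z_{jC}=\sum_{l=0}^{M_j-1}x^{lM_1\cdots M_{j-1}},\qquad Z_{jD}=\kappa>0 .
\end{align}
These ICCs are strictly increasing, and $\prod_jZ_{jC}=(1-x^N)/(1-x)$. Let $H$ be the logarithm of this product, so that $nh_n=1$ for $n<N$. Induction on $n$ in Eq.~\ref{eq:rec} gives $Bt_n\to1/n$ as $B\to\infty$, because the terms with $k<n$ tend to zero. Fix $B$ so large that all $t_n$ are positive.

Add $B$ copies of each 2PL item $(a_k,b_k)$ from Lemma~\ref{lem:unfold}, all answered wrongly. As $\kappa\to\infty$, we have $\sum_{j\leq r}\log(\kappa P_{jC})\to H(e^\theta)$. By (D3) and (D4), we obtain a test whose log posterior has at least $N-1$ dips. Under the normal prior it tends to $-\infty$ at both ends, so it has at least $N$ modes, and exactly $N$ by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3pl}]
\emph{(a)} Up to a constant factor, the likelihood is $\prod_{j\text{ correct}}(g_j+y_j)\big/\prod_j(1+y_j)$. The numerator has at most $2^r$ terms and smallest exponent $0$, and all exponents of the denominator are nonnegative. Both claims follow from Lemma~\ref{lem:dips}.

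\emph{(b)} Let $N=2^r$ and $x=e^\theta$. Index the correctly answered items by $i=0,\ldots,r-1$, and take $y_i=g_isx^{2^i}$ with $s>0$. Up to a constant, they contribute
\begin{align}\label{eq:H}
H(x)=\sum_{i=0}^{r-1}\log\frac{1+sx^{2^i}}{1+g_isx^{2^i}}
\end{align}
to the log-likelihood. For $n=2^vm$ with $m$ odd and $v<r$, the Taylor coefficient is
\begin{align}\label{eq:h}
h_n=\frac{(1-g_v^m)s^m}{m}-\sum_{l=1}^{v}\frac{\bigl(1-g_{v-l}^{2^lm}\bigr)s^{2^lm}}{2^lm}.
\end{align}
Solve Eq.~\ref{eq:rec} with $B=1$ for $n<N$. By induction on $n$, as $s\to0$,
\begin{align}\label{eq:tau}
t_{2^vm}=\tau_m(g_v)s^m+O(s^{m+1}),\qquad\text{where}\quad\sum_{q\mid m}q\,\tau_q(g)^{m/q}=1-g^m
\end{align}
defines $\tau_m(g)$ for odd $m$. Indeed, a divisor $k=2^{v-l}q$ of $n$, with $q\mid m$, contributes $O(s^{2^lm})$ to Eq.~\ref{eq:rec}. Only the divisors with $l=0$ matter at order $s^m$, and dividing their contributions by $2^v$ gives Eq.~\ref{eq:tau}.

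We show that $\tau_m(g)>0$ for $0<g<1$. First, $\tau_1=1-g$. For odd $m\geq3$, the numbers $\omega_m=1-g^m-(1-g)^m$ lie in $(0,1)$ and increase with $m$, and
\begin{align}
m\tau_m=\omega_m-\sum_{q\mid m,\ 1<q<m}q\,\tau_q^{m/q}.
\end{align}
Assume inductively that $0<q\tau_q\leq\omega_q$ for the $q$ in this sum. Since $m/q\geq3$ and $\tau_q<1/q$, each summand is at most $\omega_m/q^2$. The sum of $q^{-2}$ over odd $q\geq3$ is $\pi^2/8-1<1$. Hence $0<m\tau_m\leq\omega_m$, completing the induction.

Thus $t_1,\ldots,t_{N-1}>0$ for small $s$. Lemma~\ref{lem:unfold} supplies $N-1$ wrongly answered items for which the likelihood has at least $N-1$ dips. The likelihood tends to $0$ as $\theta\to\infty$, so every dip is followed by a mode. After the rescaling in (D4), the standard normal posterior also has at least $N-1$ dips, and hence at least $N$ modes. Part (a) makes both counts exact.
\end{proof}

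\subsection{The Upper Bound in the Depth Law}
Throughout this subsection, $L\geq1$ and $\Delta=e^{-L}$. The idea is to replace the numerator locally by a positive sum with few terms and to apply Lemma~\ref{lem:dips}, leaving the denominator untouched. The replacement uses moment matching, a standard device for mixtures \citep[e.g.,][]{ghosal}.

\begin{lemma}[few states suffice locally]\label{lem:quad}
Let $F$ be a positive exponential sum of width $W$, let $I$ be a compact interval of length $|I|$, and let $\Lambda>0$. There is a positive exponential sum $\tilde F$ with at most $2W|I|+\Lambda+2$ terms such that $|\log F-\log\tilde F|\leq e^{-\Lambda}$ on $I$.
\end{lemma}

\begin{proof}
Put $V=W|I|$ and $n=\lceil2V+\Lambda\rceil+1$. After translating $\theta$ and multiplying $F$ by a single exponential term, we may assume that $I$ is centered at $0$, that $F(0)=1$, and that $|\lambda_i\theta|\leq V/4$ on $I$. By Carath\'eodory's theorem for cones, the vector $\sum_iw_i(1,\lambda_i,\ldots,\lambda_i^{n-1})$ is a positive combination of at most $n$ of the vectors $(1,\lambda_i,\ldots,\lambda_i^{n-1})$. Let $\tilde F$ be the corresponding exponential sum.

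The Taylor polynomials of $F$ and $\tilde F$ of degree $n-1$ agree, so $|F-\tilde F|\leq2e^{V/4}(V/4)^n/n!$ on $I$. Both functions are at least $e^{-V/4}$ there. Using $V^n/n!\leq e^V$, we get $|\log F-\log\tilde F|\leq2e^{3V/2}4^{-n}\leq e^{-\Lambda}$.
\end{proof}

\begin{lemma}[additive bound]\label{lem:add}
Let $F=F_0\prod_{j=1}^p(1+e^{a_j(\theta-\beta_j)})$, where $a_j>0$ and $F_0$ is a positive exponential sum of width $W_0$. For every partition function $G$ and compact interval $I$,
\begin{align}
\nu_\Delta\bigl(\log(F/G);I\bigr)\leq2W_0|I|+(24p+6)L .
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda=L+2$, so that $3\leq\Lambda\leq3L$ and $e^{-\Lambda}<\Delta/4$. The \emph{window} of factor $j$ is the interval where $a_j|\theta-\beta_j|\leq\Lambda$. Cut $I$ at the endpoints of the windows, obtaining at most $2p+1$ cells. Call $j$ \emph{active} on a cell $I'$ if its window contains $I'$.

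An inactive factor equals, on $I'$, a single exponential term times $1+e^{-a_j|\theta-\beta_j|}$. Therefore, on $I'$,
\begin{align}
\log F=\log F_{I'}+E_{I'},\qquad E_{I'}=\sum_{j\text{ inactive}}\log\bigl(1+e^{-a_j|\theta-\beta_j|}\bigr),
\end{align}
where $F_{I'}$ is a positive exponential sum of width $W_{I'}=W_0+\sum_{j\text{ active}}a_j$. Window $j$ has length $2\Lambda/a_j$, so $\sum_{I'}W_{I'}|I'|\leq W_0|I|+2p\Lambda$. On each side of its window, the $j$th summand of $E_{I'}$ is monotone and lies in $[0,e^{-\Lambda}]$. The total variations of the $E_{I'}$ on their cells thus add up to at most $2pe^{-\Lambda}\leq p\Delta/2$.

Take a family of $\Delta$-dips with disjoint interiors. At most $2p$ of them are destroyed by the cuts. On at most $p$ of the others, $E_{I'}$ has oscillation at least $\Delta/2$. Let $\tilde F_{I'}$ approximate $F_{I'}$ on $I'$ as in Lemma~\ref{lem:quad}. By (D2), every remaining dip in $I'$ is a $0$-dip of $\log(\tilde F_{I'}/G)$. By Lemma~\ref{lem:dips}, there are at most $2W_{I'}|I'|+\Lambda+1$ of these. The family therefore has at most
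\[
3p+2W_0|I|+4p\Lambda+(2p+1)(\Lambda+1)\leq2W_0|I|+(8p+2)\Lambda
\]
members, and $\Lambda\leq3L$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:depth}]
By Eq.~\ref{eq:3pl}, the log posterior is $f=\log(F/G)$ for a partition function $G$ and
\[
F=\prod_{j=1}^r\bigl(1+e^{a_j(\theta-\beta_j)}\bigr),\qquad\beta_j=b_j+\frac{\log g_j}{a_j},
\]
where $j$ runs over the correct answers. Put $N=2^r$ and $t=\log(1+N/L)$. We must show that $\nu_\Delta(f)\leq500Lt$.

If $t\leq1$, Lemma~\ref{lem:dips} gives $\nu_\Delta(f)\leq N=L(e^t-1)\leq2Lt$. If $t>1$ and $r\leq8t$, Lemma~\ref{lem:add} with $F_0=1$ gives $\nu_\Delta(f)\leq198Lt$. Suppose from now on that $1<t<r/8$. Then $L>Ne^{-t}>e^{r/2}\geq r$, so $N\leq e^L$.

Write $z_+=\max\{z,0\}$. Since $8t<r$, continuity gives points $u$ and $v$ for which
\begin{align}
z_j^{\rm R}=\min\Bigl\{1,\frac{ta_j(v-\beta_j)_+}{3L}\Bigr\},\qquad
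z_j^{\rm L}=\min\Bigl\{1,\frac{ta_j(\beta_j-u)_+}{3L}\Bigr\}
\end{align}
satisfy $\sum_jz_j^{\rm R}=\sum_jz_j^{\rm L}=8t$.

\emph{The two half-lines.} Expand $F$ into the terms $\prod_{j\in S}e^{a_j(\theta-\beta_j)}$, $S\subseteq\{1,\ldots,r\}$. For $\theta\geq v$, the ratio of the term $S$ to $F$ is at most $\exp[-\sum_{j\notin S}a_j(v-\beta_j)_+]$. Let $\tilde F$ keep the terms with $\sum_{j\notin S}a_j(v-\beta_j)_+\leq3L$. The other terms make up a fraction at most $Ne^{-3L}\leq e^{-2L}$ of $F$, so
\[
0\leq\log F-\log\tilde F\leq2e^{-2L}\leq\Delta\qquad\text{on }[v,\infty).
\]
A kept term satisfies $\sum_{j\notin S}z_j^{\rm R}\leq t$. Since $1+e^{-z}\leq2e^{-z/4}$ on $[0,1]$, the number of kept terms is at most
\begin{align}
e^t\prod_{j=1}^r\bigl(1+e^{-z_j^{\rm R}}\bigr)\leq Ne^{t-2t}<L .
\end{align}
By (D2) and Lemma~\ref{lem:dips}, $\nu_\Delta(f;[v,\infty))\leq L$. For $\theta\leq u$, the ratio of the term $S$ to $F$ is at most $\exp[-\sum_{j\in S}a_j(\beta_j-u)_+]$, and the same argument gives $\nu_\Delta(f;(-\infty,u])\leq L$. If $u\geq v$, then $\nu_\Delta(f)\leq2L+1$ by (D1), and we are done.

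\emph{The middle interval.} If $u<v$, then $v-u\leq(v-\beta_j)_++(\beta_j-u)_+$ for every $j$. Hence
\begin{align}
\sum_{j=1}^r\min\Bigl\{1,\frac{ta_j(v-u)}{3L}\Bigr\}\leq\sum_{j=1}^r\bigl(z_j^{\rm R}+z_j^{\rm L}\bigr)=16t .
\end{align}
The minimum equals $1$ for some number $p\leq16t$ of the factors. Let $F_0$ be the product of the other factors. Its width satisfies $W_0(v-u)\leq48L$. Lemma~\ref{lem:add} gives $\nu_\Delta(f;[u,v])\leq102L+384Lt$. By (D1),
\[
\nu_\Delta(f)\leq2+2L+102L+384Lt\leq490Lt.\qedhere
\]
\end{proof}

\subsection{The Lower Bound in the Depth Law}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:depth}]
By (D4), it suffices to construct log-likelihoods. Put $N=2^r$, $\Phi=L\log(1+N/L)$, and $K=\min\{L,N\}\geq1$. Since $\Phi\leq N$, in both cases $K=L$ and $K=N$ we have
\begin{align}\label{eq:PhiK}
\Phi\leq2K\log(1+N/K).
\end{align}

\emph{Case $K<4096$.} Here $\Phi\leq8192\log(1+2^r)\leq2^{14}r$, so $r$ dips suffice. Take one wrong answer contributing $-\log(1+e^\theta)$, whose slope lies in $[-1,-1/2]$ for $\theta\geq0$. Give the correctly answered items difficulties $2,4,\ldots,2r$, and let their discriminations tend to infinity. The $j$th of them then contributes an upward step of height $\log(1/g_j)\geq\log2$ at $2j$. The limit falls by at least $0.45$ from $2j-1$ to $2j-0.1$, and it rises by at least $\log2-0.2$ from there to $2j+0.1$. Both amounts exceed $1/e$, and (D3) applies.

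\emph{Case $K\geq4096$.} Let
\[
n=\lfloor K/32\rfloor\geq128,\qquad q=1+\lfloor\log_2(N/K)\rfloor,
\]
so that $N/2^i\geq32n$ for $0\leq i<q$. We place a Chebyshev oscillation at each of $q$ scales.

\emph{Step 1: the available curves.} Take the correctly answered items of Eq.~\ref{eq:H} with $s=1/4$. The series $H=\sum_kh_kx^k$ converges absolutely on $[0,1]$. If $N\nmid k$ and $m$ is the odd part of $k$, then Eq.~\ref{eq:h} and $g_i\leq1/2$ give
\begin{align}\label{eq:hpos}
h_k\geq\frac{s^m}{m}\Bigl(\frac12-s^m\Bigr)\geq\frac{s^m}{4m}\geq16^{-m}.
\end{align}
Item $i$ contributes at most $2^{i-r}s^l$ to $|h_{lN}|$, so $\sum_{N\mid k}|h_k|\leq1$.

For $w>0$, a set of $B$ wrong answers with $y_j=wx^k/B$ contributes, up to a constant, $-B\log(1+wx^k/B)$. This tends to $-wx^k$ as $B\to\infty$. Hence, for every summable sequence $w_k\geq0$, the function $H-\sum_kw_kx^k$ is a pointwise limit of log-likelihoods on $\theta\leq0$, up to constants.

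Let $Y(x)=\sum_{k=1}^{N-1}u_kx^k$ be any polynomial with $u_k\leq h_k$ for all $k<N$, and put $u_k=0$ for $k\geq N$. Choose $w_k=h_k-u_k$ for $N\nmid k$, and $w_k=0$ otherwise. The limit function is then
\begin{align}\label{eq:limit}
f=Y(x)+E(x),\qquad|E(x)|\leq x^N\quad(0<x\leq1).
\end{align}

\emph{Step 2: the choice of $Y$.} Let $T_n$ be the Chebyshev polynomial, and put
\begin{align}
\psi(y)=4y(1-y),\qquad Q(y)=\psi(y)^nT_n(2y-1),\qquad Y(x)=e^{-13n}\sum_{i=0}^{q-1}Q\bigl(x^{2^i}\bigr).
\end{align}
The polynomial $Y$ has no constant term and has degree $3n2^{q-1}<N$. Every exponent that occurs in it has odd part at most $3n$. The roots of $T_n(2y-1)$ are positive, so its absolute coefficients sum to $|T_n(-3)|\leq6^n$. Those of $Q$ therefore sum to at most $48^n$. Each coefficient of $Q$ contributes at most once to a given $u_k$, so $|u_k|\leq e^{-13n}48^n\leq16^{-3n}$. By Eq.~\ref{eq:hpos}, $Y$ is allowed in Eq.~\ref{eq:limit}.

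\emph{Step 3: counting the dips.} Fix $i<q$ and consider the abilities with $y=x^{2^i}\in[0.45,0.55]$. These $q$ intervals are disjoint. On the $i$th interval, $\psi(y)\geq0.99$. For every integer $l\neq0$, the number $y^{2^l}$ lies outside $(0.31,0.67)$, so $\psi(y^{2^l})\leq0.9$. Moreover,
\[
\sum_{l\neq0}\psi\bigl(y^{2^l}\bigr)\leq4\sum_{l\geq1}0.55^{2^l}+4\log(1/0.45)\sum_{l\geq1}2^{-l}<5 .
\]
Also $x^N\leq0.55^{32n}\leq e^{-19n}$. Since $|T_n|\leq1$ on $[-1,1]$ and $n\geq128$,
\begin{align}
\bigl|e^{13n}f-Q(y)\bigr|\leq5\cdot0.9^{n-1}+e^{-6n}\leq\tfrac12\,0.99^n .
\end{align}

At least $\lfloor n/16\rfloor$ consecutive extreme points $\cos(k\pi/n)$ of $T_n$ lie in $[-0.1,0.1]$, because the corresponding interval of angles is longer than $0.2>\pi/16$. When $2y-1$ runs through these points, $f$ alternates in sign and
\[
|f|\geq\tfrac12\,0.99^ne^{-13n}>e^{-14n}\geq\Delta .
\]
Each negative value between two positive ones gives a $\Delta$-dip. There are at least $(\lfloor n/16\rfloor-3)/2\geq n/32-2\geq n/64$ such dips in each of the $q$ intervals. Finally, $n\geq K/64$, and $\log(1+N/K)\leq\log(1+2^q)\leq2q$. By Eq.~\ref{eq:PhiK}, $f$ has at least $qn/64\geq2^{-14}\Phi$ disjoint $\Delta$-dips. By (D3), so does the log-likelihood of a finite test.
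\end{proof}

\subsection{Two Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
Let $\varphi(z)=\log[(g+e^z)/(1+e^z)]$. Its derivative is positive and tends to $0$ at $-\infty$, so $\varphi''(z_0)>0$ for some $z_0$. Take $\mathbf a=(a,2a)^{\mathsf T}$ with $a>0$ and $a^2\varphi''(z_0)>2$. Put $\boldsymbol\theta^*=\varphi'(z_0)\mathbf a-(1,1)^{\mathsf T}$ and $\delta=z_0-\mathbf a^{\mathsf T}\boldsymbol\theta^*$. The prior and a correct answer to this item contribute
\begin{align}
f(\boldsymbol\theta)=\varphi(\mathbf a^{\mathsf T}\boldsymbol\theta+\delta)-\|\boldsymbol\theta\|^2/2 .
\end{align}
At $\boldsymbol\theta^*$, the gradient of $f$ is $(1,1)^{\mathsf T}$, and its second derivative along $(1,-1)^{\mathsf T}$ is $a^2\varphi''(z_0)-2>0$. By the implicit function theorem, the level set of $f$ through $\boldsymbol\theta^*$ is locally a graph $\theta_2=\gamma(\theta_1)$ with $\gamma'<0$ and $\gamma''<0$. Just below this graph, $f<f(\boldsymbol\theta^*)$.

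Choose points $\mathbf p_0,\ldots,\mathbf p_{n+1}$ in order along the graph. For $i=0,\ldots,n$, let $\ell_i$ be an affine function that vanishes at $\mathbf p_i$ and $\mathbf p_{i+1}$ and has positive coefficients of $\theta_1$ and $\theta_2$. This is possible because the chords have negative slope. By strict concavity, the region $\Pi=\bigcap_i\{\ell_i\leq0\}$ contains each of $\mathbf p_1,\ldots,\mathbf p_n$, and near each of these points the rest of $\Pi$ lies strictly below the graph. Hence there are disjoint closed discs centered at $\mathbf p_1,\ldots,\mathbf p_n$ and an $\varepsilon>0$ such that $f<f(\boldsymbol\theta^*)-\varepsilon$ wherever their boundary circles meet $\Pi$.

Add $n+1$ wrongly answered items with $y_i=\exp(\kappa^2\ell_i-\kappa)$. Up to a constant, the log posterior is $f-\sum_i\log(1+y_i)$. The subtracted sum is nonnegative. As $\kappa\to\infty$, it tends to $0$ at the centers of the discs. It tends to infinity uniformly on the parts of the circles where $f\geq f(\boldsymbol\theta^*)-\varepsilon$, since these parts are compact and disjoint from $\Pi$. For large $\kappa$, the posterior is therefore larger at the center of each disc than anywhere on its boundary. Each of the $n$ discs then contains a local maximum in its interior.
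\end{proof}

\end{document}
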